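# Tight Bounds for Parallel ERM Ensembles in Agnostic PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic PAC learner receives $n$ samples and competes with the best hypothesis, of error $\tau$, in a class of VC-dimension $d$. Hanneke, Larsen and Zhivotovskiy showed that Empirical Risk Minimization (ERM) misses the optimal excess error $\sqrt{\tau d/n}$ by a factor $\sqrt{\ln(1/\tau)}$. When $\tau=0$, the corresponding defect is removed by a vote among three ERMs trained on disjoint samples.

We show that no bounded number of such voters suffices in the agnostic setting. Our lower bound covers any $k$ ERMs trained on subsamples chosen in advance, including bootstrap samples, and any rule for combining their votes, even one that knows the distribution. We prove a matching upper bound on the expected error for every $k\ge3$. For large $d$, the number of voters needed for the optimal error is $\Theta(\sqrt{\ln(1/\tau)})$ when data is plentiful, and $\Theta(\ln(n/d))$ in the worst case over $\tau$.

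## 1 Introduction

In binary classification, a learner is given a training set $S\sim\mathcal D^n$, where $\mathcal D$ is an unknown distribution over $\mathcal X\times\{-1,1\}$. It seeks a classifier $h$ with small error $\operatorname{er}_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$. The benchmark is $\tau=\min_{h\in\mathcal H}\operatorname{er}_{\mathcal D}(h)$ for a hypothesis set $\mathcal H$ of VC-dimension at most $d$, where $d\ge1$. We call $\operatorname{er}_{\mathcal D}(h)-\tau$ the excess error. An *ERM rule* maps each finite multiset of examples to a hypothesis in $\mathcal H$ with the fewest mistakes on it. We make the usual measurability assumptions, and write $c,C$ for positive universal constants that may change between occurrences.

**Realizable setting.** For $\tau=0$, ERM can have error of order $d\ln(n/d)/n$, whereas the optimal order is $d/n$. The optimum was first reached by Hanneke [Han16], with a vote among polynomially many ERMs trained on fixed subsamples. Larsen [Lar23] showed that bagging with logarithmically many voters also works. We now know that three voters are enough, both in expectation [AHLZ24] and with high probability [RZ26]. In all these algorithms the subsamples are chosen without looking at the data.

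**Agnostic setting.** For $Cd/n\le\tau\le1/C$, every learner has worst-case expected excess error $\Omega(\sqrt{\tau d/n})$ [DGL96, Chapter 14]. Hanneke, Larsen and Zhivotovskiy [HLZ24] proved that ERM, like every proper learner, loses a further factor $\sqrt{\ln(1/\tau)}$ when $\tau\ge Cd\ln(n/d)/n$. They removed this factor for most $\tau$ with a sequential algorithm, in which earlier hypotheses select the training data of later ones. They asked whether the voting schemes above remain optimal, or whether lower bounds can be proved for them.

Subsequent work has concentrated on upper bounds. Asilis, Høgsgaard and Velegkas [AHV25] obtained error $2.1\tau+O(\sqrt{\tau d/n}+d/n)$. Mathiasen, Qian and Zhivotovskiy [MQZ26] reached the optimal $\tau+O(\sqrt{\tau d/n}+d/n)$ for all $\tau$. Hanneke and Shaeiri [HS26] then showed that *binomial bagging* is also optimal. This is a vote among the ERMs of all $2^n$ subsamples, with a threshold tuned on held-out data.

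Lower bounds for ensembles are known in other models, such as robust learning [Mon26], regression [HLZou26] and learning with monotone corruptions [LPS26]. To our knowledge, nothing ruled out that three voters with a well-chosen aggregation rule are optimal in the ordinary agnostic model.

**Our Contributions.** We determine how far the $\sqrt{\ln(1/\tau)}$ lower bound extends from one ERM to many.

Fix an ERM rule. For $I\subseteq[n]$, let $h_I$ be its output on the examples indexed by $I$. A *parallel ensemble of size $k$* chooses sets $I_1,\dots,I_k\subseteq[n]$ independently of $S$ and outputs
$$h_S(x)=\phi\big(h_{I_1}(x),\dots,h_{I_k}(x)\big).$$
The sets may be random, and may have any sizes and overlaps. The function $\phi:\{-1,1\}^k\to\{-1,1\}$ may be chosen after seeing $S$ and the voters. The model thus includes weighted votes, tuned thresholds, stacking and selection by validation.

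Our bounds use the notation
$$K=\frac{\tau n}{d},\qquad L=\ln\frac e\tau,\qquad \Lambda=\frac{K}{kL},\qquad \ell=\min\{k,\ \ln(e+\Lambda)\},$$
$$\Phi_k=\min\left\{\frac\tau k,\ \sqrt{\frac{\tau dL}{nk\ell}}\right\}=\frac\tau k\min\left\{1,\frac1{\sqrt{\Lambda\ell}}\right\},$$
with $\Phi_k=0$ when $\tau=0$. Our main result is that $\Phi_k$ is an unavoidable cost of using only $k$ voters.

**Theorem 1.** *There are constants $C,c>0$ such that the following holds. Let $0<\tau\le1/C$ and let $n,d,k$ satisfy $\Phi_k\ge\sqrt{\tau d/n}$. There are a hypothesis set of VC-dimension at most $d$ on a finite domain, an ERM rule, and a distribution $\mathcal D$ with best-in-class error $\tau$, such that every parallel ensemble of size $k$ has*
$$\operatorname{er}_{\mathcal D}(h_S)\ge\tau+c\,\Phi_k$$
*both in expectation and with probability at least $9/10$, provided that one of the following holds:*

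- *(a) $d\ge CK^2$;*
- *(b) $d\ge C\ln(eK)$, and any two of the sets $I_j$ are equal or differ in at least $C(n/d)\ln(eK)$ indices.*

*The function $\phi$ may even depend on $\mathcal D$. Under (a), the conclusion also holds for voters trained on $k$ independent bootstrap samples of size $n$.*

If $\Phi_k<\sqrt{\tau d/n}$, the classical lower bound already has the larger order. Since $K$ and $\Phi_k$ depend on $n$ and $d$ only through $n/d$, condition (a) holds for all large $d$ at any given $\tau$ and $n/d$. Condition (b) allows much smaller $d$ when the subsamples are well separated.

The bound cannot be improved, because binomial bagging with $k$ sampled voters attains it.

**Theorem 2.** *For every $k\ge3$, hypothesis set of VC-dimension at most $d$, ERM rule and distribution $\mathcal D$, Algorithm 1 is a parallel ensemble of size $k$ that, given $2n$ samples, satisfies*
$$\mathbb E[\operatorname{er}_{\mathcal D}(h_S)]\le\tau+C\left(\sqrt{\frac{\tau d}{n}}+\frac dn+\Phi_k\right).$$
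*It needs no knowledge of $\tau$ or $d$.*

Doubling $n$ changes $\Phi_k$ by at most a constant factor, so the two theorems match. They give the number of voters needed for optimality.

**Corollary 3.** *Let $d/n\le\tau\le1/C$ and $d\ge CK^2$. The least size of a parallel ensemble that guarantees expected excess error $O(\sqrt{\tau d/n})$ is of order*
$$k^\star=\min\left\{\sqrt K,\ \sqrt L+\frac{L}{\ln(e+K/L^2)}\right\}.$$

| Range of $K=\tau n/d$ | Order of the number of voters |
|---|---|
| $1\le K\le L^2$ | $\sqrt K$ |
| $L^2\le K\le e^{\sqrt L}$ | $L/\ln(e+K/L^2)$ |
| $K\ge e^{\sqrt L}$ | $\sqrt L$ |

The requirement first grows and then shrinks as data is added. It peaks at $\tau\approx d\ln^2(n/d)/n$. Hence, for large $n/d$ and $d\ge C\ln^4(n/d)$, optimality at every $\tau$ takes $\Theta(\ln(n/d))$ voters.

### 1.1 Proof Overview

**Upper bound.** Let $q$ be the probability that ERM on a random half of the data errs on a given test example. The mistakes responsible for the factor $\sqrt{\ln(1/\tau)}$ are spread over examples with tiny $q$. As observed in [HS26], the logarithm disappears if one can suppress the mistakes with $q$ below a small cutoff $t$.

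A randomized vote among $k$ voters errs with a probability that is a polynomial of degree $k$ in $q$. Ignoring lone dissenters gives $t\approx1/k$, and hence the term $\tau/k$. Chebyshev polynomials of degree $m\le k$ resolve the finer scale $t\approx1/(km)$. Their coefficients are exponential in $m$, so they can only be added to a vote with weight $e^{-O(m)}$. This weight is enough when $m$ is at most a small multiple of $\ln\Lambda$, which explains the parameter $\ell$.

**Lower bound.** We build an instance in which the best hypothesis $h^\star$ beats the constant classifier $+1$ by $\varepsilon\approx\Phi_k$. All other hypotheses are divided into $2^{\Theta(d)}$ *families*. The instance has three properties.

First, ERM almost never finds $h^\star$. Each family contains a balls-and-bins gadget, adapted from [HLZ24], on which it overfits by more than $\varepsilon$.

Second, votes from $k$ different families are useless: given any pattern of votes, the label $+1$ is at least as likely as $-1$. We arrange this by moment matching, with signed binomial weights placed on the squares. Related weights occur in dual polynomials for OR [Špa08], and the pairing of moment matching with Chebyshev polynomials is familiar from support size estimation [WY19].

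Third, overlapping subsamples do not help. The selected family overfits a set of purely random labels, and this reveals which examples it was trained on. Noticeably different subsamples therefore select different families. Nearly equal subsamples that select the same family return nearly equal hypotheses. This step borrows from the random energy model [Der81] and from tracing attacks [DSSUV15].

## 2 Optimal Ensembles of a Given Size

This section proves Theorem 2. The algorithm is that of [HS26], with $k$ sampled subsets in place of all subsets.

> **Algorithm 1.** Input: $2n$ examples and an integer $k\ge3$.
> 1. Split the examples into sets $S_1,S_2$ of size $n$.
> 2. Run ERM on $k$ independent, uniformly random subsets of $S_1$.
> 3. For $u\in[k]$, let $f_u$ predict $+1$ exactly when at least $u$ voters do.
> 4. Return an $f_u$ with the fewest mistakes on $S_2$.

**Analysis.** Draw $S_1$ and an independent $(x,y)\sim\mathcal D$. Define the random variable $\mathbf q=\Pr_I[h_I(x)\ne y]$, where the probability is over a uniform subset $I$ of $S_1$ only.

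**Lemma 1.** *For $0<t\le1$ and $0<\eta\le1/4$,*
$$(1-2\eta)\,\mathbb E(\mathbf q-t)_+\le\tau+\frac{Cd}{\eta n}\ln\Big(e+\frac\eta t\Big),\tag{1}$$
$$\mathbb E\big[\mathbf q-2\eta\min\{\mathbf q,t\}\big]\le\tau+\frac{Cd}{\eta n}\Big(\frac1t+\ln\Big(e+\frac{\eta^2n}{d}\Big)\Big).\tag{2}$$

A *profile of order $r$* is a sequence $0=\varphi_0\le\dots\le\varphi_r=1$ with $\varphi_j+\varphi_{r-j}=1$. Its *response* is the polynomial $\psi(q)=\mathbb E[\varphi_{\mathrm{Bin}(r,q)}]$.

**Lemma 2.** *If a profile of order at most $k$ has $\mathbb E\psi(\mathbf q)\le\tau+\Delta$ with $\Delta\ge0$, then Algorithm 1 has expected error at most $\tau+3\Delta+C(\sqrt{\tau/n}+1/n)$.*

**Lemma 3.** *Let $k\ge3$ and $1\le m<k$. There is $t\in[1/(km),3/(km)]$ such that, for every $0<\eta\le6^{-m}/400$, some profile of order $k$ satisfies*
$$\psi(q)\le(1+128\eta t)\big(q-2\eta\min\{q,t\}\big)\qquad\text{for all }q\in[0,1].$$

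We first derive the theorem from these lemmas.

*Proof of Theorem 2.* By Lemma 2, it suffices to find a good profile.

*The term $\tau/k$.* Let $r=\min\{k,3+\lfloor\sqrt K\rfloor\}$, and let $\varphi_j$ be $(j-1)/(r-2)$ clipped to $[0,1]$. By Taylor's formula,
$$\psi(q)\le\frac{rq-1+(1-q)^r}{r-2}=\frac r{r-2}\int_0^1(q-t)_+\,(r-1)(1-t)^{r-2}\,dt.$$
Apply (1) with $\eta=1/(2r)$. The probability density $(r-1)(1-t)^{r-2}$ is at most $r$, so the mean of $\ln(e+\eta/t)$ under it is $O(1)$. Thus
$$\mathbb E\psi(\mathbf q)\le\tau+C\Big(\frac\tau r+\frac{rd}n\Big)\le\tau+C\Big(\frac\tau k+\sqrt{\frac{\tau d}n}+\frac dn\Big).\tag{3}$$
In particular, this settles $\tau=0$.

*The second term.* We may assume $k\ell\le9L$. Otherwise, replace $k$ by the largest smaller integer for which this holds, which is at least $3$. Increasing $k\ge3$ by one at most doubles $k\ell$. The new value therefore has $k\ell\ge L$, and so $\Phi_k\le\sqrt{\tau d/n}$.

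If $\Lambda$ is below a large constant, then $\Phi_k\ge c\tau/k$ and (3) suffices. Otherwise put $m=\min\{k-1,\lfloor(\ln\Lambda)/8\rfloor\}$, so that $c\ell\le m\le\ell$. Take $t$ from Lemma 3 and let $\eta=\sqrt{L/(tK)}$. Since $6^m\le\Lambda^{1/4}$ and $\Lambda$ is large,
$$\eta\le\sqrt{m/\Lambda}\le6^{-m}/400.$$
Also $1/t\le9L$ and $\eta^2n/d=L/(t\tau)\le9L^2/\tau$. Lemma 3 and (2) now give
$$\mathbb E\psi(\mathbf q)\le\tau+C\Big(\eta t\tau+\frac{dL}{\eta n}\Big)=\tau+2C\tau\sqrt{\frac{tL}K}=\tau+O(\Phi_k).\qquad\square$$

### 2.1 Errors of a random voter (proof of Lemma 1)

We refine the leave-one-out argument of [MQZ26, HS26] with offset Rademacher averages, as studied for VC classes in [ZH18]. Let $V\subseteq\{0,1\}^A$ have VC-dimension at most $d$, and let $\sigma_i$ be independent uniform signs. For $0<\eta\le1$,
$$\mathbb E\max_{v\in V}\sum_{i\in A}\sigma_iv_i\le C\sqrt{d|A|},\qquad \mathbb E\max_{v\in V}\sum_{i\in A}(\sigma_i-\eta)v_i\le\frac{Cd}\eta\ln\Big(e+\frac{\eta^2|A|}d\Big).\tag{4}$$
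The first bound is classical. The second is derived in Appendix A.1.

Fix $n+1$ examples, and let $\rho$ be the least number of mistakes on them in $\mathcal H$. Let $T\subseteq[n+1]$ be uniform, let $v_i$ indicate that $h_T$ errs on example $i$, and let $\sigma_i=1$ exactly when $i\notin T$. Put
$$q_i=\mathbb E[v_i\mid i\notin T],\qquad q_i'=\mathbb E[v_i\mid i\in T].$$
Since $h_T$ minimizes the number of mistakes on $T$, we have $\sum_iq_i'=2\,\mathbb E\sum_{i\in T}v_i\le\rho$. Moreover,
$$2\,\mathbb E[\sigma_iv_i]=q_i-q_i',\qquad 2\,\mathbb E[(\sigma_i-\eta)v_i]=(1-\eta)q_i-(1+\eta)q_i'.$$
For disjoint $A_1,A_2\subseteq[n+1]$, apply the first bound in (4) on $A_1$ and the second on $A_2$. As $(1-\eta)/(1+\eta)\ge1-2\eta$, we get
$$\sum_{i\in A_1}q_i+(1-2\eta)\sum_{i\in A_2}q_i\le\rho+C\sqrt{d|A_1|}+\frac{Cd}\eta\ln\Big(e+\frac{\eta^2|A_2|}d\Big).\tag{5}$$

For (1), take $A_1=\emptyset$ and $A_2=\{i:q_i>t\}$, and subtract $(1-2\eta)t|A_2|$ from both sides. With $s=\eta^2|A_2|/d$, the right side becomes at most
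$$\rho+\frac d\eta\Big(C\ln(e+s)-\frac{ts}{2\eta}\Big)\le\rho+O\Big(\frac d\eta\ln\Big(e+\frac\eta t\Big)\Big).$$

For (2), take $A_1=\{i:q_i>t\}$ and let $A_2$ be its complement. Subtract $2\eta t|A_1|$ from both sides, and use $C\sqrt{d|A_1|}-2\eta t|A_1|\le C^2d/(\eta t)$.

In both cases, finish by averaging over i.i.d. examples and dividing by $n+1$. Each $q_i$ is distributed as $\mathbf q$, and $\mathbb E\rho\le(n+1)\tau$. $\square$

### 2.2 Tuning the threshold (proof of Lemma 2)

Applying a profile of order $r$ to a random set of $r$ of the $k$ voters gives a profile of order $k$ with the same response. So assume $r=k$, and draw a threshold $u$ with $\Pr[u\le j]=\varphi_j$. If $j$ voters are wrong, then $f_u$ is wrong with probability $\varphi_j$, whichever label is correct. Given $S_1$ and $(x,y)$, the number of wrong voters is $\mathrm{Bin}(k,\mathbf q)$. Hence $\mathbb E\min_u\operatorname{er}_{\mathcal D}(f_u)\le\tau+\Delta$.

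Now fix the voters and $0<\eta\le1/2$. The false positive sets of the $f_u$ form a chain under inclusion, as do the false negative sets. For a chain of sets $F$, symmetrization gives
$$\mathbb E\max_F\big[(1-\eta)n\mathcal D(F)-(1+\eta)|S_2\cap F|\big]\le2\,\mathbb E\max_{0\le j\le n}\sum_{i\le j}(\sigma_i-\eta)\le\frac2\eta.$$
The last step is the maximal inequality for the supermartingale $\exp(\eta\sum_{i\le j}(\sigma_i-\eta))$. Adding the bounds for the two chains and using the choice in step 4,
$$(1-\eta)\,\mathbb E[\operatorname{er}_{\mathcal D}(h_S)]\le(1+\eta)(\tau+\Delta)+\frac4{\eta n}.$$
Take $\eta=\min\{1/2,1/\sqrt{\tau n}\}$. $\square$

### 2.3 A Chebyshev vote (proof of Lemma 3)

Let $T_j$ be the Chebyshev polynomials, and define
$$Q(v)=\frac1m\sum_{j=1}^m\frac{1-T_j(1-2v)}2=\sum_{j=1}^ma_jv^j.$$
The coefficients of $T_j(1-2v)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. Thus $\sum_j|a_j|\le6^m$.

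For $v=\sin^2\alpha$ with $0\le\alpha\le\pi/2$, we have $Q(v)=\frac1m\sum_j\sin^2(j\alpha)$. We claim that
$$\tfrac18\min\{m^2v,1\}\le Q(v)\le1.$$
If $m\alpha\le\pi/2$, this follows from $\sin(j\alpha)\ge2j\alpha/\pi$. Otherwise $m\ge2$ and $m\sin\alpha\ge\sqrt2$. Then $|\sum_j\cos(2j\alpha)|\le1/\sin\alpha$ gives $Q(v)\ge\frac12-\frac1{2\sqrt2}>\frac18$.

Let $s=\lfloor(k-1)/m\rfloor\ge k/(3m)$ and $t=1/(m^2s)$. Put $F(q)=Q(1-(1-q)^s)$. Since $1-(1-q)^s\ge\frac12\min\{sq,1\}$,
$$\frac{\min\{q,t\}}{16t}\le F(q)\le1.$$

For $U\in\{0,1\}^k$, let $O_1,\dots,O_m$ be the ORs of $m$ disjoint groups of $s$ coordinates among $U_2,\dots,U_k$. Define
$$\hat F(U)=\sum_{j=1}^ma_jO_1\cdots O_j,\qquad P(U)=(1-U_1)\hat F(U)-U_1\hat F(\mathbf 1-U).$$
Then $|P|\le6^m$, $P(\mathbf 0)=0$ and $P(\mathbf 1-U)=-P(U)$. If the coordinates are independent Bernoulli$(q)$ variables, then $\mathbb E\hat F(U)=F(q)$.

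Let $P_j$ be the average of $P$ over the vectors with $j$ ones. Set $\kappa=64\eta t$ and $\varphi_j=j/k-\kappa P_j$. Since $2\kappa6^m\le1/k$, this sequence is nondecreasing, and so it is a profile. Its response is
$$\psi(q)=q-\kappa\big((1-q)F(q)-qF(1-q)\big)\le(1+2\kappa)q-4\eta\min\{q,t\}.$$
The lemma follows because $1+2\kappa\le2$. $\square$

## 3 Lower Bound for Parallel Ensembles

This section proves Theorem 1 for index sets, and Appendix A.2 treats bootstrap samples. By conditioning, we may take the sets to be deterministic. The assumption on $\Phi_k$ gives $\tau/k\ge\Phi_k\ge\tau/\sqrt K$, so $1\le k\le\sqrt K$. Either of (a) and (b) then gives $d\ge C\ln(eK)$.

The instance is built from the following weights.

**Lemma 4.** *Let $2\le m\le5k$ be even and let $N\ge30km$. There are $r_0,\dots,r_m\in(0,1/2]$ and $\pi_0,\dots,\pi_m>0$, with $r_0=1/N$ and $\pi_0=1$, such that:*

1. $\sum_{i=1}^m\pi_i\le30km/N$.
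2. $\sum_{i=0}^m(-1)^i\pi_ir_i^j(1-r_i)^{k-j}\ge0$ *for* $1\le j\le k$.
3. $0\le\sum_{i=0}^m(-1)^i\pi_ir_i\le7^{-m}/N$, *and this sum is zero if* $m\ge k$.

**Parameters.** Fix $\gamma=2^{-8}$ and $\theta=2^{-22}$. Let $m$ be the least even integer with $m\ge3\ell$, so that $m\le5\ell\le5k$. Put
$$b=\lfloor d/4\rfloor,\quad M=2^b,\quad N=\Big\lceil\frac{30km}{\theta\tau}\Big\rceil,\quad\lambda=\frac1{12}\min\Big\{1,\sqrt{\frac m\Lambda}\Big\},\quad\varepsilon=\frac\lambda{12N}.$$
Then $b\ge d/5$, $M\ge k$, and $N$ exceeds any desired constant. Since $\ell\le2\max\{1,\Lambda\}$, we have $\ell\le2\max\{1,\sqrt{\Lambda\ell}\}$. Hence
$$\theta\tau\ \ge\ \varepsilon\ \ge\ \frac{c\tau}k\min\Big\{\frac1\ell,\frac1{\sqrt{\Lambda\ell}}\Big\}\ \ge\ \frac c2\,\Phi_k\ \ge\ \frac{c\tau}{2\sqrt K}.\tag{6}$$

**Distribution.** A point consists of a *type* and a vector $(\xi_a)_{a\in[M]}$. The type determines the label. Given the type, the $\xi_a$ are independent and identically distributed.

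| Type | Probability | Label | Law of each $\xi_a$ |
|---|---|---|---|
| $0$ | $p$ | $+1$ | uniform on $[b]\times[N]$ |
| $i\in[m]$ | $p\pi_i$ | $(-1)^i$ | $-1$ with probability $r_i$, otherwise $+1$ |
| $+$ | $\nu$ | $+1$ | uniform on $\{-1,1\}$ |
| $-$ | $\nu-\varepsilon$ | $-1$ | uniform on $\{-1,1\}$ |
| $\star$ | $\varepsilon$ | $-1$ | uniform on $\{-1,1\}$ |

We call examples of the last three types *coins*. We view $[b]\times[N]$ as $b$ *blocks* of $N$ *cells*. Set
$$p=\frac{1-2\tau-2\varepsilon}{\sum_{i=0}^m(-1)^i\pi_i},\qquad\nu=\tau+\varepsilon-p\sum_{i\text{ odd}}\pi_i.$$
The probabilities then sum to one, and $\Pr_{\mathcal D}[y=-1]=\tau+\varepsilon$. Since $\sum_{i\ge1}\pi_i\le\theta\tau$, we have $3/4\le p\le1$. The probability $2\nu$ of a coin lies in $[\tau,3\tau]$.

Let $\beta=p\sum_{i=0}^m(-1)^i\pi_ir_i\ge0$. If $\ell=k$, then $\beta=0$. Otherwise $m\ge3\ln(e+\Lambda)$, which gives $7^{-m}\le(e+\Lambda)^{-1/2}/96\le\lambda/8$. In both cases,
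$$\beta+\varepsilon\le\frac{\lambda p}{4N}.\tag{7}$$

**Hypotheses.** The hypothesis $h^\star$ predicts $-1$ exactly on type $\star$. For each *family* $a\in[M]$ and each $s\in[N]^b$, there is also a hypothesis $h_{a,s}$. On type $0$, it predicts $-1$ exactly when $\xi_a$ is one of the cells $(1,s_1),\dots,(b,s_b)$. On all other types it predicts $\xi_a$. Then
$$\operatorname{er}_{\mathcal D}(h^\star)=\tau,\qquad\operatorname{er}_{\mathcal D}(h_{a,s})=\tau+\varepsilon+\beta,$$
so the best error in the class is exactly $\tau$.

To bound the VC-dimension, consider any $4b$ points and a family $a$. Suppose $u_j$ of the points have type $0$ and $\xi_a$ in block $j$. The family induces at most $\prod_j(1+u_j)\le5^b$ labelings. The whole class therefore induces at most $10^b+1<2^{4b}$ labelings, and its VC-dimension is less than $4b\le d$.

Order the $h_{a,s}$ lexicographically by $(a,s)$, and put $h^\star$ last. The ERM rule returns the first minimizer.

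**Observation 1.** *If $h_1,\dots,h_r$ come from distinct families and $r\le k$, then every function of their predictions has error at least $\tau+\varepsilon$.*

*Proof.* Add hypotheses from unused families so that $r=k$. Given the type, the votes are independent, and on type $i\in\{0,\dots,m\}$ each is $-1$ with probability $r_i$. Let $v$ be a vote pattern with $j$ entries equal to $-1$. Coins contribute equally to both labels, so
$$\Pr[v,\ y=1]-\Pr[v,\ y=-1]=p\sum_{i=0}^m(-1)^i\pi_ir_i^j(1-r_i)^{k-j}.$$
For $j\ge1$, this is nonnegative by Lemma 4. For $j=0$, we have $\Pr[v,\ y=1]\ge p(1-k/N)\ge1/2$. The best function is therefore the constant $+1$, whose error is $\tau+\varepsilon$. $\square$

Write $a(I)$ for the family of $h_I$. The event $a(I)=a(J)$ is understood to include that neither hypothesis is $h^\star$. Define
$$Y(I,J)=\mathbf 1\{a(I)=a(J)\}\cdot\Pr_{\mathcal D}[h_I(x)\ne h_J(x)].$$
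Note that $Y(I,J)\le2/N\le\tau$. The next two lemmas reduce an arbitrary ensemble to Observation 1.

**Lemma 5.** *For every $I\subseteq[n]$, we have $\Pr[h_I=h^\star]\le Ce^{-cd}$.*

**Lemma 6.** *For all $I,J\subseteq[n]$,*
$$\mathbb E\,Y(I,J)\le\min\Big\{C\tau\,e^{-cd|I\triangle J|/n},\ \frac{2|I\triangle J|}{bN^2}\Big\}.$$

We deduce the theorem and its corollary before proving the lemmas.

*Proof of Theorem 1.* Let $G$ be the event that no voter is $h^\star$, and let $Y=\sum_{i<j}Y(I_i,I_j)$. On $G$, replace each voter by the first voter from the same family. This changes the output on a set of probability at most $Y$. By Observation 1, on $G$ and simultaneously for all $\phi$,
$$\operatorname{er}_{\mathcal D}(h_S)\ge\tau+\varepsilon-Y.$$
We claim that
$$\Pr[G^c]\le\frac{\varepsilon}{100\tau},\qquad\mathbb EY\le\frac\varepsilon{50}.\tag{8}$$

The first bound follows from Lemma 5 and (6), since $k\le\sqrt K$ and $d\ge C\ln(eK)$ for a large $C$.

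For the second, let $\Delta_0=C_1(n/d)\ln(eK)$. There are at most $K$ pairs. By Lemma 6 and (6), those with $|I_i\triangle I_j|\ge\Delta_0$ contribute at most $\varepsilon/100$ in total, once $C_1$ is a large constant. Under (b), with $C\ge C_1$, the remaining pairs consist of equal sets and contribute nothing. Under (a), they contribute at most
$$\frac{k^2\Delta_0}{bN^2}\le\frac{\tau^2\Delta_0}b\le\frac{5C_1\tau K\ln(eK)}d\le\frac\varepsilon{100},$$
where we used (6) and $d\ge CK^2$ with $C$ large compared to $C_1$. This proves (8).

The expected error is now at least $(\tau+\varepsilon)\Pr[G]-\mathbb EY\ge\tau+\varepsilon/2$. By Markov's inequality, the error is also at least $\tau+\varepsilon/2$ with probability at least $1-1/100-1/25$. Finally, $\varepsilon=\Omega(\Phi_k)$ by (6). $\square$

*Proof of Corollary 3.* If $k\ge k^\star$, then $k\ge\sqrt K$ or $k\ell\ge L$. In either case $\Phi_k\le\sqrt{\tau d/n}$, so Theorem 2 shows that $\max\{3,\lceil k^\star\rceil\}$ voters suffice.

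Conversely, Theorem 1 forces $\Phi_k=O(\sqrt{\tau d/n})$. Thus $k=\Omega(\sqrt K)$ or $k\ell=\Omega(L)$. In the second case $k=\Omega(\sqrt L)$, and $u=L/k$ satisfies
$$u=O\big(\ln(e+uK/L^2)\big)=O\big(\ln(e+K/L^2)+\ln(1+u)\big).$$
Hence $u=O(\ln(e+K/L^2))$, and $k=\Omega(k^\star)$. $\square$

### 3.1 Uninformative votes (proof of Lemma 4)

For $0\le i\le m$, define
$$z_i=\frac1{N-1}+\frac{i^2}{8km},\qquad r_i=\frac{z_i}{1+z_i},\qquad\pi_i=\omega_i\,\frac{z_0}{z_i}\Big(\frac{1+z_i}{1+z_0}\Big)^k,$$
where $\omega_0=1$ and $\omega_i=2\binom{2m}{m+i}\big/\binom{2m}m$ for $i\ge1$. Then $r_0=1/N$ and $\pi_0=1$. Also $r_i\le1/2$, because $z_m\le1$.

For $i\ge1$, we have $\omega_i=2\prod_{j=1}^i\big(1-\frac{2j-1}{m+j}\big)\le2e^{-i^2/(2m)}$. Therefore
$$\sum_{i\ge1}\pi_i\le\sum_{i\ge1}2e^{-i^2/(2m)}\cdot\frac{8km}{(N-1)i^2}\cdot e^{i^2/(8m)}\le\frac{30km}N,$$
which is item 1.

Since $m$ is even, for every $0\le i\le m$,
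$$\prod_{0\le j\le m,\ j\ne i}(i^2-j^2)=(-1)^i\,\frac{(m!)^2}{\omega_i}.$$
The numbers $(-1)^i\omega_i$ are thus proportional to the coefficients of the divided difference at $z_0,\dots,z_m$. By the mean value theorem for divided differences, every polynomial $f$ satisfies
$$\sum_{i=0}^m(-1)^i\omega_if(z_i)=\frac{m!}{(8km)^m}\,f^{(m)}(\zeta)\qquad\text{for some }\zeta\in[z_0,z_m].\tag{9}$$

We have $r_i^j(1-r_i)^{k-j}=z_i^j(1+z_i)^{-k}$. So the sum in item 2 is a positive multiple of (9) with $f(z)=z^{j-1}$, and it is nonnegative.

The sum in item 3 is $1/N$ times (9) with $f(z)=\big(\frac{1+z}{1+z_0}\big)^{k-1}$. It vanishes if $m\ge k$. In general, $0\le f^{(m)}(\zeta)\le k^me^{m/8}$. Using $m!\le m^m$, we bound (9) by $(e^{1/8}/8)^m\le7^{-m}$. $\square$

### 3.2 ERM misses the best hypothesis (proof of Lemma 5)

Besides the Chernoff and Bernstein inequalities, we use two known facts.

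- **Reverse Chernoff bound** [KY15]. If $X\sim\mathrm{Bin}(r,q)$ with $q\le1/2$, and $\sqrt{3/(rq)}<\delta<1/2$, then $\Pr[X\le(1-\delta)rq]\ge e^{-9rq\delta^2}$.
- **Efron–Stein inequalities** [BLM03]. Let $R$ be a function of independent variables, and obtain $R^{(j)}$ by resampling the $j$th one. Let $\mathbb E'$ average over the resampling only. If always $\sum_j\mathbb E'(R^{(j)}-R)_+^2\le v$, then $\operatorname{Var}R\le v$ and $\Pr[R<\mathbb ER-t]\le e^{-t^2/(4v)}$ for all $t>0$.

We start with the gain from choosing the cells.

**Lemma 7.** *Throw $r\le n$ balls independently and uniformly into $[b]\times[N]$, and pick a least loaded cell in each block. The expected number $D(r)$ of balls in the picked cells is at most $(1-\lambda)r/N$.*

*Proof.* The ratio $D(r)/r$ is nondecreasing in $r$. Indeed, an empirical frequency is the average of its leave-one-out versions, and a minimum of averages is at least the average of the minima. It thus suffices to prove the inequality for $r=\max\{n,\lceil bN\ln N\rceil\}$.

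Let $u=r/(bN)\ge\ln N$ and $\delta=\sqrt{\ln N/(18u)}$. Our parameters satisfy $bN\ln N/n\ge m/\Lambda$, so $\delta\ge2\lambda$. By the reverse Chernoff bound, each cell has load at most $(1-\delta)u$ with probability at least $N^{-1/2}$. The loads are negatively associated [DR98]. Hence the event $F$ that a given block has no such cell has probability at most $e^{-\sqrt N}$.

Let $X$ be the load of the block's first cell. The least load in the block is at most $(1-\delta)u+\mathbf 1_F|X-(1-\delta)u|$. By Cauchy–Schwarz and $\sqrt u\le\delta u$, its mean is at most
$$(1-\delta)u+e^{-\sqrt N/2}(\sqrt u+\delta u)\le(1-\delta/2)u.$$
Sum over the $b$ blocks. $\square$

Next we show that the selected family overfits the coins. Let $Z_1,\dots,Z_n$ be the training examples. For an example $Z$ with label $y$, put $\chi_a(Z)=y\xi_a/2$ if $Z$ is a coin, and $\chi_a(Z)=0$ otherwise.

**Lemma 8.** *Let $I\subseteq[n]$, $\mu=\tau|I|$ and $g=\min\{\mu,\sqrt{\mu b}\}$. Except with probability $Ce^{-c\min\{\mu,b\}}$, we have $h_I\ne h^\star$ and*
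$$\sum_{j\in I}\chi_{a(I)}(Z_j)\ge2\gamma g.$$

*Proof.* We may assume that $\min\{\mu,b\}=g^2/\mu$ exceeds a large constant. All counts below refer to the examples in $I$.

Let $n_\circ$ be the number of coins, and let $W_a=\sum_{j\in I}\chi_a(Z_j)$. Let $R_a$ be the least number of mistakes that a member of family $a$ makes on the non-coins. The best member of family $a$ then makes $R_a+n_\circ/2-W_a$ mistakes in total.

Given the types, the $2M$ variables $R_a,W_a$ are independent. The conditional mean $\bar R$ of $R_a$ does not depend on $a$, and the number $E^\star$ of mistakes of $h^\star$ is determined. Call the types *good* if:

1. $n_\circ\ge\mu/2$;
2. at most $2\theta\mu$ examples have type in $[m]$;
3. $\bar R+n_\circ/2-E^\star\le\gamma g$.

Conditions 1 and 2 each fail with probability at most $e^{-c\mu}$. By Lemma 7, the left side of condition 3 is at most $\sum_{j\in I}X_j$, where $X_j$ equals
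$$\frac{1-\lambda}N,\qquad(-1)^ir_i,\qquad\frac12,\qquad-\frac12,\qquad\frac12$$
on the types $0,\ i\in[m],\ +,\ -,\ \star$ respectively. By (7), $\mathbb EX_j=\beta+\varepsilon-\lambda p/N\le0$. Also $\mathbb EX_j^2\le\tau$. By Bernstein's inequality, condition 3 fails with probability at most $e^{-cg^2/\mu}$.

Fix good types. Resampling $\xi_a$ in one example raises $R_a$ by at most one. For an example of type $0$, this requires the new value to land in the currently optimal cells, which has probability $1/N$. The Efron–Stein inequalities therefore apply with $v=3\theta\mu$.

A union bound shows that, except with probability $2^be^{-2b}$, every family has $R_a\ge\bar R-\sqrt{8vb}$. We also have $R_a\ge0\ge\bar R-v$. By the choice of $\theta$, these two bounds give
$$R_a\ge\bar R-\gamma g\qquad\text{for all }a.\tag{10}$$

For a fixed $a$, Chebyshev's inequality gives $R_a\le\bar R+\gamma g$ with probability at least $1/2$. Independently, the reverse Chernoff bound with $\delta=\frac14\min\{1,\sqrt{b/n_\circ}\}$ shows that, with probability at least $e^{-9b/32}\ge2^{-b/2}$,
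$$W_a\ge\tfrac18\min\{n_\circ,\sqrt{bn_\circ}\}\ge4\gamma g.\tag{11}$$
There are $2^b$ independent families. Except with probability $\exp(-2^{b/2}/2)$, one of them therefore has $R_a-W_a\le\bar R-3\gamma g$.

By condition 3, that family makes strictly fewer mistakes than $h^\star$. The selected family is at least as good, so (10) gives $W_{a(I)}\ge2\gamma g$. $\square$

*Proof of Lemma 5.* If $\tau|I|\ge b/100$, apply Lemma 8. Otherwise, except with probability $e^{-cb}$, at most $b/4$ examples in $I$ have a type other than $0$. Fix such types. Independently for each $a$, the hypothesis $h_{a,(1,\dots,1)}$ agrees with $h^\star$ on all of $I$ with probability at least
$$2^{-b/4}(1-1/N)^{|I|}\ge2^{-b/2}.$$
Except with probability $\exp(-2^{b/2})$, this happens for some $a$. In that case $h^\star$ is not returned, because it comes last in the order. $\square$

### 3.3 Overlapping subsamples (proof of Lemma 6)

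**First bound.** Assume $I\ne J$. By symmetry, assume also that $\Delta=|I\setminus J|\ge|I\triangle J|/2$. Since $Y(I,J)\le\tau$, it suffices to show that $\Pr[a(I)=a(J)]\le Ce^{-c\Delta d/n}$.

Put $\eta=\gamma\tau/(2\sqrt K)$. In the notation of Lemma 8, $K\ge1$ gives
$$\frac{2\gamma g}{|I|}\ge\frac{2\gamma\tau}{\sqrt{5K}}\ge\eta,\qquad\min\{\mu,b\}\ge\frac{\Delta d}{5n}.$$
So, except with probability $Ce^{-c\Delta d/n}$, the average of $\chi_{a(I)}$ over $I$ is at least $\eta$, and at most a $6\tau$ fraction of the examples in $I$ are coins.

Condition on a multiset of examples in $I$ with these two properties. This fixes $a(I)$, and the examples in $I\setminus J$ form a uniform sample without replacement from the multiset. Bernstein's inequality remains valid for such samples [Hoe63, Theorem 4]. Hence the average of $\chi_{a(I)}$ over $I\setminus J$ exceeds $\eta/2$, except with probability $e^{-c\Delta\eta^2/\tau}$. Note that $\eta^2/\tau=\gamma^2d/(4n)$.

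On the other hand, $h_J$ is independent of the examples in $I\setminus J$. For a fixed $a$, the variable $\chi_a(Z)$ has mean zero and variance at most $\tau$. So the average of $\chi_{a(J)}$ over $I\setminus J$ is at most $\eta/2$, except with probability $e^{-c\Delta d/n}$. Outside these exceptional events, the two families differ.

**Second bound.** For an index set $T$, let $s^a(T)$ list the first least loaded cell of each block. Here the loads come from the values $\xi_a$ of the type $0$ examples in $T$. By the tie-breaking rule, $h_T=h_{a,s^a(T)}$ whenever $a(T)=a$. Adding examples can change the choice in a block only if one of them lands in the chosen cell.

Let $U$ count the type $0$ examples in $I\setminus J$ whose value $\xi_{a(J)}$ lies in the cells $s^{a(J)}(I\cap J)$, with $U=0$ if $h_J=h^\star$. The family and these cells are determined by the examples in $J$. Therefore $\mathbb EU\le|I\setminus J|/N$. Define $U'$ by exchanging $I$ and $J$.

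Suppose $a(I)=a(J)=a$. In each block where $s^a(I)$ and $s^a(J)$ differ, one of them differs from $s^a(I\cap J)$. There are thus at most $U+U'$ such blocks. Each contributes at most $2/(bN)$ to the probability that $h_I$ and $h_J$ disagree. Taking expectations completes the proof. $\square$

## 4 Conclusion and Open Problems

We determined the worst-case expected excess error of parallel ERM ensembles of every size $k\ge3$, for sufficiently large $d$. The suboptimality of ERM found in [HLZ24] persists until $k$ reaches order $k^\star$, and a vote with a tuned threshold removes it from there on.

Three questions remain. First, Theorem 1 does not cover nearly identical subsamples when $d$ is small compared to $K^2$, and we do not know whether they help there. Second, Theorem 2 holds in expectation, and the right dependence of the ensemble size on a failure probability is open. Third, our model excludes ERM calls with arbitrary real weights or altered labels. It would be interesting to know whether a bounded number of such calls, made in parallel, can be optimal.

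## A Appendix

### A.1 Offset Rademacher averages (proof of (4))

Put $r=d/\eta^2$. If $|A|\le r$, the second bound in (4) follows from the first.

Otherwise, Haussler's packing bound [Hau95] gives sets $V_j\subseteq V$, for $j\ge0$, that cover $V$ within Hamming distance $r4^{-j}$ and satisfy $\ln|V_j|\le Cd\ln(e4^j|A|/r)$. Since $\mathbb Ee^{\eta(\sigma_i-\eta)}\le1$,
$$\mathbb E\max_{v\in V_0}\sum_i(\sigma_i-\eta)v_i\le\frac{\ln|V_0|}\eta.$$
Replacing $v\in V$ by its nearest point in $V_0$ changes the offset by at most $\eta r=d/\eta$. By chaining through the $V_j$, the expected maximum change in the Rademacher sum is at most
$$C\sum_{j\ge0}\sqrt{r4^{-j}\,d\ln(e4^{j+1}|A|/r)}=O\Big(\frac d\eta\sqrt{\ln(e|A|/r)}\Big).$$
Adding the three terms proves the claim. $\square$

### A.2 Bootstrap samples (last claim of Theorem 1)

Let $w,w'$ be the multiplicity vectors of two independent bootstrap samples, and write $h_w$ and $a(w)$ for the ERM and its family. We show that
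$$\Pr[h_w=h^\star]=O(1/d),\qquad\Pr[a(w)=a(w')]=O(1/d).$$
These give $\Pr[G^c]=O(\sqrt K/d)$ and $\mathbb EY=O(\tau K/d)$. Under (a) this implies (8), and the theorem follows as before.

By Chebyshev's inequality, except with probability $O(1/n)$, at least $n/4$ entries of $w$ equal one, $\sum_jw_j^2\le3n$, and $\sum_jw_j^4\le16n$. The three variances are $O(n)$, by bounded differences for the first quantity and by negative association for the other two. Fix such a $w$.

**Overfitting.** We repeat the proof of Lemma 8 with $\mu=\tau n\ge d$, $g=\sqrt{\mu b}$, and all counts weighted by $w$. The types are now good if:

1. at least $\mu/8$ coins have weight one;
2. the sum of $w_j^2$ over examples with type in $[m]$ is at most $4\theta\mu$;
3. $\bar R+n_\circ/2-E^\star\le\gamma g$.

For condition 3, bound $R_a$ by choosing the cells optimally for the examples of weight one only. The left side is then at most $\sum_jw_jX_j$, where $\lambda$ is replaced by $0$ in $X_j$ whenever $w_j\ne1$. By (7), this sum has mean at most $n(\beta+\varepsilon)-n\lambda p/(4N)\le0$. Its variance is at most $3\mu$. Chebyshev's inequality shows that each of the three conditions fails with probability $O(1/d)$.

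Resampling example $j$ raises $R_a$ by at most $w_j$. The Efron–Stein inequalities thus apply with $v=7\theta\mu$, which still gives (10) and $\Pr[R_a\le\bar R+\gamma g]\ge1/2$.

As in (11), the coins of weight one contribute at least $g/64=4\gamma g$ to $W_a$ with probability at least $2^{-b/2}$. Independently, the other coins contribute a nonnegative amount with probability at least $1/2$. The rest of the proof is unchanged. So, except with probability $O(1/d)$, we have $h_w\ne h^\star$ and $W_{a(w)}\ge2\gamma g$.

**Distinct families.** Define
$$T_a=\sum_jw_j\,\chi_a(Z_j)\,\mathbf 1\{w_j'=0\}.$$
Except with probability $O(1/d)$, the sum of $w_j^2$ over the coins is at most $10\mu$. Fix a training set with this property and with $W_{a(w)}\ge2\gamma g$. Over the choice of $w'$, the mean of $T_{a(w)}$ is $(1-1/n)^nW_{a(w)}\ge\gamma g/2$. Its variance is at most $10\mu$, because the indicators have a common nonpositive covariance. Hence $T_{a(w)}>\gamma g/4$, except with probability $O(\mu/g^2)=O(1/d)$.

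Now fix $w$ and $w'$ instead. The hypothesis $h_{w'}$ is independent of the examples with $w_j'=0$. Given its family, $T_{a(w')}$ has mean zero and variance at most $3\mu$. So $T_{a(w')}\le\gamma g/4$, except with probability $O(1/d)$. It follows that $\Pr[a(w)=a(w')]=O(1/d)$. $\square$
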